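# Information Leakage Hulls: Per-Record Failure Probabilities for Approximate Differential Privacy on Independent Records

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask in what sense the $\delta$ of $(\varepsilon,\delta)$-differential privacy (DP) is a probability of failure. For finite alphabets and independent records with a given prior, we show that every $(\varepsilon,\delta)$-DP mechanism is a post-processing of a mechanism of the following kind. It publishes a random set of records, and with probability one its pointwise maximal leakage (PML) about every group $I$ of the other records is at most $(\varepsilon+\tau)|I|$. Here $\tau>0$ is arbitrary, and each record is published with probability at most $\delta/(1-e^{-\tau})$, whatever the number of records and the alphabet sizes. If $\sqrt\delta\le1-e^{-\varepsilon}$, one may instead take $\tau=0$ and probability $2\sqrt\delta$. The set can be chosen online during an adaptive interaction. Conversely, such a guarantee under all product priors implies approximate DP, with a similar loss in the parameters. We also show that the set must be allowed to depend on the prior, and that pure DP cannot replace PML. Finally, without any prior, approximate DP equals the post-processing closure of probabilistic DP at the same $\varepsilon>0$, up to the optimal factor $1/(1-e^{-\varepsilon})$ in $\delta$.

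## I. Introduction

Differential privacy (DP) [2] limits the effect of one record on a released value $Y$. Its pure form bounds the *privacy loss*
$$L_{x,x'}(Y)=\log\frac{P_{Y|X=x}(Y)}{P_{Y|X=x'}(Y)}$$
by $\varepsilon$ for all neighboring databases $x,x'$. Many applications use the approximate form, $(\varepsilon,\delta)$-DP [3], which permits advanced composition.

The parameter $\delta$ is usually explained by an example: publish each record with probability $\delta$, and treat the rest with pure DP. The example has a single set of unlucky people. Everyone else stays protected, individually and in groups, even after the unlucky records have been seen. The definition promises nothing of this kind, since it only compares two databases at a time. The Bayesian and distributional interpretations in [4]–[6] pay an error that grows with the number $n$ of records, and they are void once $n\delta\ge1$.

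Saeidian, Pinzón and Palamidessi [1] recently sought a guarantee in which $\delta$ does bound a failure probability and which survives post-processing. They work with *pointwise maximal leakage* (PML) [7]. This is a natural setting, because pure DP is equivalent to a PML bound on each record under all product priors [8]. Their *PML envelope* controls the probability of large leakage under every post-processing of $Y$.

The envelope does not extend that equivalence to $\delta>0$. Both DP parameters can tend to zero while the PML of every outcome tends to infinity (Example 1). This leaves the following question:

> Does approximate DP amount to a pure leakage guarantee that fails for each person with a small probability?

### A. Contributions

A guarantee can be closed under post-processing in two ways. The envelope discards every mechanism that has a bad post-processing. We instead admit every post-processing of a good mechanism, and call the resulting class the *hull*.

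We first show that the hull is the operation that leads from probabilistic to approximate DP. For $\varepsilon>0$, the hull of probabilistic DP agrees with approximate DP at the same $\varepsilon$, up to an optimal factor in $\delta$ (Theorem 1). For a single secret, the hull of probabilistic PML has a closed form (Theorem 2).

Our main result answers the question for independent records on finite alphabets (Theorem 3). Given the prior, every $(\varepsilon,\delta)$-DP mechanism can be extended to publish a random set $J$ of records, so that for a chosen $\tau>0$,
$$\mathbb P\{i\in J\}\le\frac{\delta}{1-e^{-\tau}}\quad\text{for every }i,$$
and every outcome has PML at most $(\varepsilon+\tau)|I|$ about every group $I$ disjoint from $J$. No relation between $\delta$ and $n$ is assumed. These are the same parameters that the classical tail bound gives for a single pair of databases. The constant is optimal for $\varepsilon=0$, and within a factor $1+\varepsilon/\tau$ of optimal in general.

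The conclusion also follows from PML assumptions alone, namely from either of the two candidate definitions that [1] sets aside, imposed on each record given the others (Theorem 4). We prove a converse (Theorem 5). Lastly, $J$ can be grown online against an adaptive analyst who sees it (Theorem 6), which gives an advanced composition theorem for this form of PML.

## II. Background

### A. Notation

All sets are finite, logarithms are natural, and $(t)_+=\max\{t,0\}$. A database is $X=(X_1,\dots,X_n)$. We write $X_I$ for the records in $I\subseteq[n]$, and $X_{-i}$ for all records but the $i$th. Two databases are neighbors if they differ in one record. The *likelihood* of an outcome $y$ is the function $f_y(x)=P_{Y|X=x}(y)$. For a function $f$ of the database, $\mathbb Ef$ denotes its mean under the prior.

### B. Differential Privacy

**Definition 1** ([3], [9]). A mechanism is *$(\varepsilon,\delta)$-DP* if, for all neighbors $x,x'$,
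$$\sum_y\big(f_y(x)-e^\varepsilon f_y(x')\big)_+\le\delta. \tag{1}$$
It is *$(\varepsilon,\delta)$-probabilistic DP* if $P_{Y|X=x}\{L_{x,x'}(Y)>\varepsilon\}\le\delta$ for all neighbors.

We use the pairwise form of probabilistic DP, as in [1]. It implies (1), but unlike (1) it is not closed under post-processing [10]. In the other direction, (1) implies $(\varepsilon+\tau,\delta/(1-e^{-\tau}))$-probabilistic DP for every $\tau>0$; see [4] for $\tau=\varepsilon$.

We also recall advanced composition [11]. An adaptive composition of $k$ mechanisms that are $\varepsilon_0$-DP is $(\varepsilon,\delta)$-DP for every $\delta\in(0,1)$, with
$$\varepsilon=\tfrac12k\varepsilon_0^2+\varepsilon_0\sqrt{2k\log(1/\delta)}. \tag{2}$$

### C. Pointwise Maximal Leakage

**Definition 2** ([7]). The PML from a secret $U$ to an outcome $y$ of positive probability is
$$\ell(U\to y)=\log\max_{u:P_U(u)>0}\frac{P_{U|Y=y}(u)}{P_U(u)}.$$
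*$(\varepsilon,\delta)$-probabilistic PML* means $\mathbb P\{\ell(U\to Y)>\varepsilon\}\le\delta$.

The envelope of [1] at $\delta$ is the least level at which this holds for every post-processing of $Y$. That paper also examines the quantities
$$\psi_1=\mathbb E\big(1-e^{\varepsilon-\ell(U\to Y)}\big)_+,\qquad \psi_2=\max_u\sum_y\big(P_{Y|U=u}(y)-e^\varepsilon P_Y(y)\big)_+ .$$

*Example 1.* Let $X$ be one record consisting of $k$ uniform bits, and release each bit by randomized response with parameter $\varepsilon_0$. Every outcome has PML $k\log(2/(1+e^{-\varepsilon_0}))$, so the envelope takes this value for all $\delta$ [1, Cor. 1]. For $\varepsilon_0=k^{-3/4}$ the value grows like $k^{1/4}/2$. Yet by (2) the mechanism is $(\varepsilon,k^{-2})$-DP with $\varepsilon\to0$.

Hence approximate DP implies no useful alphabet-free bound on the tail of $\ell(X\to Y)$ itself. The failure event has to involve more than the output.

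## III. The Hull of a Privacy Guarantee

A *refinement* of $Y$ is a pair $Y'=(Y,T)$, where the *hint* $T$ is drawn from a kernel $P_{T|XY}$. Equivalently, each likelihood is split into nonnegative pieces, $f_y=\sum_tf_{y,t}$.

The output $Y$ is a post-processing of each of its refinements. Conversely, if $Y$ is a post-processing of $W$, then $(Y,W)$ is a refinement with the same posteriors and likelihood ratios as $W$. So a mechanism lies in the hull of one of the guarantees above exactly when some refinement satisfies that guarantee. The refinement is a device for analysis and never has to be run.

In this section, $\varepsilon>0$ and $\gamma=e^\varepsilon$.

**Theorem 1.**

1. Every mechanism in the hull of $(\varepsilon,\delta)$-probabilistic DP is $(\varepsilon,\delta)$-DP.
2. Every $(\varepsilon,\delta)$-DP mechanism lies in the hull of $(\varepsilon,\delta/(1-e^{-\varepsilon}))$-probabilistic DP.
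3. The factor $1/(1-e^{-\varepsilon})$ cannot be reduced, even for a single record.

*Proof.* The first claim holds because (1) is closed under post-processing.

For the second, take $u\in[0,1)$, and let $r_u(v)$ be $v$ rounded down to the set $\{\gamma^{u+j}:j\in\mathbb Z\}$, with $r_u(0)=0$. Then $\int_0^1r_u(v)\,du=cv$, where $c=\int_0^1\gamma^{-w}dw$. Thus $r_u(f_y(x))/c$ is the density of a refinement $(Y,u)$.

The map $r_u$ is nondecreasing and satisfies $r_u(\gamma v)=\gamma r_u(v)$. Therefore
$$\frac1c\int_0^1\big(r_u(A)-\gamma r_u(B)\big)_+du=(A-\gamma B)_+ .$$
If $r_u(A)>\gamma r_u(B)$, then $r_u(A)\ge\gamma^2r_u(B)$, and the integrand is at least $(1-1/\gamma)r_u(A)$. Set $A=f_y(x)$ and $B=f_y(x')$, and sum over $y$. The failure probability of the pair $x,x'$ is then at most $\delta/(1-1/\gamma)$.

For each $y$, the range of $u$ splits into finitely many intervals on which the refined likelihood is constant up to a scalar. Reporting only the interval makes the hint finite.

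The third claim is proved in the Appendix. ∎

For PML, let $\delta_h(\varepsilon)$ be the least value of $\mathbb P\{\ell(X\to Y')>\varepsilon\}$ over all refinements $Y'$.

**Theorem 2.** Let $t_y$ be the largest $t\ge0$ with $t\le\gamma\,\mathbb E\min\{f_y,t\}$. Then
$$\delta_h(\varepsilon)=\sum_y\mathbb E(f_y-t_y)_+ .$$
If $X$ is a single record and the mechanism is $(\varepsilon,\delta)$-DP, then $\delta_h(\varepsilon)\le\delta/(1-e^{-\varepsilon})$ for every prior.

*Proof.* Restrict all functions to the support of the prior. A piece $h$ has PML at most $\varepsilon$ exactly when $\max h\le\gamma\mathbb Eh$, and this condition is preserved by sums.

Let $h\le f_y$ be the sum of all such pieces of $f_y$ in a given refinement. Then $t=\max h$ satisfies $t\le\gamma\mathbb E\min\{f_y,t\}$, so $h\le\min\{f_y,t_y\}$. The split of $f_y$ into $\min\{f_y,t_y\}$ and $(f_y-t_y)_+$ attains this bound, which proves the formula.

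For the second claim, it suffices to show that
$$\mathbb E(s-\gamma f_y)_+\ge(1-1/\gamma)(s-t_y)\quad\text{for all }s\ge0.$$
Indeed, we may then set $s=f_y(x)$, sum over $y$, and apply (1).

If $t_y=0$, then $P_X\{f_y>0\}<1/\gamma$, and the inequality follows. Otherwise let $z=\min\{f_y,t_y\}$. Maximality of $t_y$ gives $\mathbb Ez=t_y/\gamma$. Using $\mathbb Ez^2\ge(\mathbb Ez)^2$, we get
$$\mathbb E(s-\gamma f_y)_+\ge\mathbb E\big[(s-\gamma z)(1-z/t_y)\big]\ge(1-1/\gamma)(s-t_y).\qquad∎$$

*Example 2.* Let $X$ be uniform on $[k]$. With probability $\theta$, output a uniformly random $m$-subset containing $X$. Otherwise, output a fixed symbol. This mechanism is $(0,\delta)$-DP with $\delta=\theta(k-m)/(k-1)$.

A posterior supported on $m$ points has PML at least $\log(k/m)$. So at any level $\varepsilon'<\log(k/m)$, every refinement fails with probability at least $\theta$. As $k\to\infty$ and $m/k\uparrow e^{-\varepsilon'}$, the ratio $\theta/\delta$ tends to $1/(1-e^{-\varepsilon'})$. In particular, the constant in Theorem 2 is optimal.

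## IV. One Failure Set for All Groups

Theorem 2 gives each record its own hint. These hints cannot simply be combined, because the hint for one record may disclose another. There are also $2^n$ groups to protect, too many for a union bound. We want the following stronger guarantee.

**Definition 3.** $P_{XY}$ satisfies *$(\varepsilon,\delta)$-record-wise PML* if there is a random set $J\subseteq[n]$, jointly distributed with $(X,Y)$, such that $Y'=(Y,J,X_J)$ has two properties:

- (a) $\mathbb P\{i\in J\}\le\delta$ for every $i$.
- (b) $\ell(X_I\to y')\le\varepsilon|I|$ for every outcome $y'=(y,S,b)$ of positive probability and every $I\subseteq[n]\setminus S$.

This guarantee is closed under post-processing, with the same set $J$. Indeed, if $Z$ is computed from $Y$ using fresh randomness, then each posterior given $(Z,J,X_J)$ is a mixture of posteriors given $(Y,J,X_J)$. Moreover, the single refinement $Y'$ satisfies $(\varepsilon|I|,\delta|I|)$-probabilistic PML for every group $I$.

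**Theorem 3.** Suppose the records are independent and the mechanism is $(\varepsilon,\delta)$-DP, with $\varepsilon\ge0$ and $\delta>0$. Then $P_{XY}$ satisfies $(\varepsilon',\delta')$-record-wise PML in each of these cases:

1. $\varepsilon'=\varepsilon+\tau$ and $\delta'=\delta/(1-e^{-\tau})$, for any $\tau>0$.
2. $\varepsilon'=\varepsilon$ and $\delta'=2\sqrt\delta$, provided $\sqrt\delta\le1-e^{-\varepsilon}$.

The idea is as follows. Whenever a posterior overweights a pattern $\{x_I=a\}$, we remove a little of that pattern's mass and publish $X_I$ on the removed part. This changes the remaining posterior and may create new violations. We control the process by giving every record a potential, which pays for its own publication and is not increased by the publication of others.

### A. Potentials for One Record

Fix $\gamma\ge1$ and a distribution $p$ with full support on a finite set. In this subsection, $\mathbb E$ is the mean under $p$. For functions $f,u\ge0$, put
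$$\Delta(f,u)=\mathbb E\big[f(1-e^{-u})\big]-\gamma\,\mathbb E[u]\,\mathbb E[f].$$
A *potential* is a finite, nonnegative functional $\Psi$ such that
$$\Psi(f)\ge\Delta(f,u)+\Psi(fe^{-u})\quad\text{for all }f,u\ge0. \tag{3}$$
It is *regular* if it is also positively homogeneous, subadditive and lower semi-continuous. Define
$$\Phi(f)=\sup_{m\ge0}\ \sup_{u_1,\dots,u_m\ge0}\ \sum_{j=1}^m\Delta\big(fe^{-u_1-\dots-u_{j-1}},u_j\big).$$
The empty sum gives $\Phi\ge0$, and telescoping gives $\Phi(f)\le\mathbb Ef$. Prepending $u$ to a sequence gives (3). Since $\Phi$ is a supremum of linear functionals of $f$, it is a regular potential. Iterating (3) shows that every potential dominates $\Phi$.

For $A,C\ge0$, let
$$\varphi(A,C)=\begin{cases}A-C-C\log(A/C)&\text{if }A>C,\\0&\text{otherwise,}\end{cases}$$
with $\varphi(A,0)=A$. Note that $0\le\varphi(A,C)\le(A-C)_+$.

**Lemma 1.** Let $U,V$ be independent with law $p$, and let $f\ne0$. Then:

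1. $\Phi(f)\le\mathbb E\,\varphi\big(f(U),\gamma f(V)\big)$.
2. $\Phi(f)\le\mathbb E[f]\,\big(1-\gamma\,\mathbb E[f]/\max f\big)_+$.
3. $\Phi(f)\le2\,\mathbb E(f-\gamma\mathbb Ef)_+$.

*Proof.* For the first bound, we show that its right side $\Psi(f)$ is a potential. For positive arguments,
$$A\,\partial_A\varphi=(A-C)_+,\qquad C\,\partial_C\varphi=-C\big(\log(A/C)\big)_+\ge-(A-C)_+ .$$
Let $f_t=fe^{-tu}$. Zero values of $f$ remain zero, and terms involving them satisfy the same derivative bounds. Hence
$$\begin{aligned}-\frac d{dt}\Psi(f_t)&\ge\mathbb E\Big[\big(u(U)-u(V)\big)\big(f_t(U)-\gamma f_t(V)\big)_+\Big]\\&=\mathbb E\Big[u(U)\Big(\big(f_t(U)-\gamma f_t(V)\big)_+-\big(f_t(V)-\gamma f_t(U)\big)_+\Big)\Big].\end{aligned}$$
Since $\gamma\ge1$, we have $(B-\gamma A)_+\le(\gamma B-A)_+$. Therefore $(A-\gamma B)_+-(B-\gamma A)_+\ge A-\gamma B$, and
$$-\frac d{dt}\Psi(f_t)\ge\mathbb E[uf_t]-\gamma\,\mathbb E[u]\,\mathbb E[f_t]\ge-\frac d{dt}\mathbb Ef_t-\gamma\,\mathbb E[u]\,\mathbb E[f].$$
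Integrating over $[0,1]$ gives (3).

For the other two bounds, take $q\ge0$ with $\mathbb Eq=1$, and put
$$G_q(f)=\min\{1,\gamma/\max q\}\,\exp\mathbb E\big[q\log(f/q)\big].$$
Here terms with $q=0$ vanish, and $e^{-\infty}=0$. By Jensen's inequality the exponential is at most $\mathbb Ef$. Thus $G_q(f)\le\mathbb Ef$ and $G_q(f)\max q\le\gamma\mathbb Ef$. It follows that
$$G_q(fe^{-u})=G_q(f)e^{-\mathbb E[qu]}\ge G_q(f)-\gamma\,\mathbb E[u]\,\mathbb E[f].$$
So $\mathbb Ef-\sup_qG_q(f)$ is a potential.

The choice $q=f/\mathbb Ef$ gives the second bound. For the third, let $h=\min\{f,\gamma\mathbb Ef\}$ and $q=h/\mathbb Eh$. Then $G_q(f)\ge(\mathbb Eh)^2/\mathbb Ef\ge2\mathbb Eh-\mathbb Ef$. ∎

### B. A Decomposition Lemma

In this subsection the prior is arbitrary, and functions are defined on its support. Let
$$\bar p_i(a)=\max_{x_{-i}}P_{X_i|X_{-i}=x_{-i}}(a),$$
where the maximum is over values of positive probability. For independent records, $\bar p_i=P_{X_i}$.

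An *$i$-line* $\mathcal L$ is the set of points of the support that share a given value of $x_{-i}$. It carries the conditional distribution of $X$. Fix $\Gamma>\gamma\ge1$, and put $\kappa=1-\gamma/\Gamma$. Suppose every line has a regular potential $\Psi_{\mathcal L}$ with parameter $\gamma$, and define
$$\Psi_i(f)=\sum_{i\text{-lines }\mathcal L}P_X(\mathcal L)\,\Psi_{\mathcal L}(f|_{\mathcal L}).$$

A *restriction* $\rho=(S_\rho,b)$ stands for the set $\{x:x_{S_\rho}=b\}$. A function $h\ge0$ is *spread on $\rho$* if it vanishes outside this set and
$$\mathbb E\big[h\,\mathbf 1\{x_I=a\}\big]\le\mathbb E[h]\prod_{i\in I}\Gamma\bar p_i(a_i)\quad\text{for all }I\subseteq[n]\setminus S_\rho\text{ and all }a. \tag{4}$$

**Lemma 2.** Let $f\ge0$ vanish outside a restriction $\rho_0$. There is a decomposition $f=\sum_\rho f_\rho$, over restrictions $\rho$ that extend $\rho_0$, in which each $f_\rho$ is spread on $\rho$ and, for every $i\notin S_{\rho_0}$,
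$$\kappa\sum_{\rho:\,i\in S_\rho}\mathbb Ef_\rho+\sum_{\rho:\,i\notin S_\rho}\Psi_i(f_\rho)\le\Psi_i(f). \tag{5}$$

*Proof.* Consider all decompositions in which each $f_\rho\ge0$ vanishes outside $\rho$ and (5) holds. The trivial decomposition $f_{\rho_0}=f$ is one of them. They form a compact set, by lower semi-continuity. Choose one that maximizes $\sum_\rho|S_\rho|\,\mathbb Ef_\rho$.

Suppose that some $h=f_\rho$ is not spread on $\rho$. Choose a violation $(I,a)$ of (4) with $|I|$ minimal. Then $I\ne\emptyset$. Write
$$M=\mathbb E\big[h\,\mathbf 1\{x_I=a\}\big],\qquad M_i=\mathbb E\big[h\,\mathbf 1\{x_{I\setminus\{i\}}=a_{I\setminus\{i\}}\}\big].$$
Inequality (4) holds for $I\setminus\{i\}$ and fails for $I$. Hence $\Gamma\bar p_i(a_i)M_i<M$ for every $i\in I$. Since $(1-e^{-s})/s\to1$ as $s\to0$, we can fix $s>0$ with
$$s\,\Gamma\,\bar p_i(a_i)M_i\le(1-e^{-s})M\quad\text{for all }i\in I. \tag{6}$$

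Let $u=s\mathbf 1\{x_I=a\}$ and $g=h(1-e^{-u})$, so that $\mathbb Eg=(1-e^{-s})M>0$. Let $\rho'$ extend $\rho$ by $x_I=a$, and move $g$ from $f_\rho$ to $f_{\rho'}$. The objective increases by $|I|\,\mathbb Eg$. We check that the left side of (5) does not increase, for each $i\notin S_{\rho_0}$.

*Case $i\in S_\rho$.* Both pieces are counted by their mass, so nothing changes.

*Case $i\notin S_\rho\cup I$.* The function $u$ is constant on every $i$-line. Homogeneity gives $\Psi_i(h-g)+\Psi_i(g)=\Psi_i(h)$. Subadditivity gives $\Psi_i(f_{\rho'}+g)\le\Psi_i(f_{\rho'})+\Psi_i(g)$. So the sum of the two potentials does not increase.

*Case $i\in I$.* On an $i$-line that agrees with $a$ on $I\setminus\{i\}$, the mean of $u$ is at most $s\bar p_i(a_i)$. On every other $i$-line, $u=0$. Averaging (3) over the lines and using (6),
$$\Psi_i(h)-\Psi_i(h-g)\ge\mathbb Eg-\gamma s\,\bar p_i(a_i)M_i\ge\kappa\,\mathbb Eg .$$
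This decrease covers the increase $\kappa\,\mathbb Eg$ in the first sum of (5).

The new decomposition is therefore admissible and has a larger objective, a contradiction. ∎

### C. Proof of the Main Theorem

*Proof of Theorem 3.* Put $\Gamma=e^{\varepsilon'}$. We choose $\gamma$ so that every line satisfies
$$\sum_y\Phi_{\mathcal L}(f_y|_{\mathcal L})\le\kappa\delta'. \tag{7}$$

In the first case, take $\gamma=e^\varepsilon$, so that $\kappa=1-e^{-\tau}$. Any two distinct points of a line are neighbors. The first bound of Lemma 1, the inequality $\varphi(A,C)\le(A-C)_+$, and (1) show that the sum in (7) is at most $\delta=\kappa\delta'$.

In the second case, let $\sigma=\sqrt\delta$ and $\gamma=(1-\sigma)e^\varepsilon$. Then $\gamma\ge1$ and $\kappa=\sigma$. The function $\varphi$ is $1$-Lipschitz in its first argument and nonincreasing in its second. Also,
$$\varphi(1,1-\sigma)=\sigma+(1-\sigma)\log(1-\sigma)\le\sigma^2 .$$
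With $m=\min\{A,C\}$, these facts give
$$\varphi\big(A,(1-\sigma)C\big)\le(A-m)+\varphi\big(m,(1-\sigma)m\big)\le(A-C)_++\sigma^2A .$$
So the sum in (7) is at most $\delta+\sigma^2=2\delta=\kappa\delta'$.

Now apply Lemma 2 to each $f_y$, with $\Psi_{\mathcal L}=\Phi_{\mathcal L}$ and the empty restriction. This gives $f_y=\sum_\rho f_{y,\rho}$. Given $X=x$ and $Y=y$, draw $\rho$ with probability $f_{y,\rho}(x)/f_y(x)$, and set $J=S_\rho$.

Since $f_{y,\rho}$ vanishes outside $\rho$, we have $\rho=(J,X_J)$. The posterior given $(y,\rho)$ is proportional to $P_Xf_{y,\rho}$. For independent records, (4) is therefore property (b). Summing (5) over $y$ and using (7) gives $\kappa\,\mathbb P\{i\in J\}\le\kappa\delta'$, which is property (a). ∎

Example 2 shows that the factor $1/(1-e^{-\tau})$ cannot be replaced by anything below $1/(1-e^{-\varepsilon-\tau})$. The two agree at $\varepsilon=0$, and their ratio is at most $1+\varepsilon/\tau$.

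The proof uses DP only through (7). It therefore also yields a statement entirely within the PML framework.

**Theorem 4.** Suppose the records are independent, $\varepsilon\ge0$ and $\tau>0$. Let $\psi_{1,i}$ and $\psi_{2,i}$ be $\psi_1$ and $\psi_2$ for the secret $X_i$, computed conditionally on $X_{-i}$ and averaged over $X_{-i}$. Then there is a set $J$ that has property (b) at level $\varepsilon+\tau$ and satisfies
$$\mathbb P\{i\in J\}\le\frac{\min\{\psi_{1,i},\,2\psi_{2,i}\}}{1-e^{-\tau}}\quad\text{for every }i.$$

*Proof.* Take $\gamma=e^\varepsilon$ and $\Gamma=e^{\varepsilon+\tau}$. The second and third bounds of Lemma 1 give $\sum_y\Phi_i(f_y)\le\min\{\psi_{1,i},2\psi_{2,i}\}$. Conclude as above. ∎

Since $\psi_1$ is at most the failure probability, Theorem 4 applies whenever each record satisfies probabilistic PML, or an envelope guarantee, given the others. In Example 2 with $\varepsilon'=\varepsilon+\tau$, we have $\psi_1\to\theta(1-e^{-\tau})$. So the constant multiplying $\psi_{1,i}$ is optimal for every $\varepsilon$ and $\tau$.

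### D. A Converse and Two Limits

**Theorem 5.** Let $\varepsilon>0$. Suppose a mechanism satisfies $(\varepsilon,\delta)$-record-wise PML under every product prior. Then, for every $\tau>0$, it is
$$\Big(\varepsilon+\tau,\ \delta\,\frac{e^{\varepsilon+\tau}-1}{e^\tau-1}\Big)\text{-DP}.$$

*Proof.* Let $x,x'$ differ in record $i$. Put mass $\lambda=(e^\tau-1)/(e^{\varepsilon+\tau}-1)$ on $x$ and mass $1-\lambda$ on $x'$. This is a product prior.

For a set $\mathcal E$ of outputs, let $\alpha$ and $\alpha'$ be the probabilities of $\{Y\in\mathcal E,\ i\notin J\}$ given $x$ and given $x'$. Property (b) gives $\alpha\le e^\varepsilon(\lambda\alpha+(1-\lambda)\alpha')$, which rearranges to $\alpha\le e^{\varepsilon+\tau}\alpha'$. Property (a) gives $\mathbb P\{i\in J\mid X=x\}\le\delta/\lambda$. Hence $P_{Y|X=x}(\mathcal E)\le e^{\varepsilon+\tau}P_{Y|X=x'}(\mathcal E)+\delta/\lambda$. ∎

Theorems 3 and 5 extend the equivalence of [8] to approximate DP. One might hope for pure DP on the unpublished records, or for a set $J$ that ignores the prior. Both are impossible.

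*Example 3.* Let $X$ be uniform on $\{0,1\}^n$, and fix $\delta\in(0,1)$. Output a set that contains $X$ and contains every other point independently with probability $1-\delta$. This mechanism is $(0,\delta)$-DP.

Suppose that, in some refinement $(Y,J,X_J)$, changing a record outside $J$ always incurs finite privacy loss. Then $Y$ contains the whole subcube through $X$ that is free outside $J$. For $d=\lceil\log_2n\rceil$, the probability that $Y$ contains any $d$-dimensional subcube through $X$ is at most
$$n^d(1-\delta)^{2^d-1}\longrightarrow0 .$$
So, with high probability, all but fewer than $d$ records must be published.

The same conclusion holds if one rule for $J$ has property (b), at a level below $\log2$, under all product priors. To see this, use priors that are uniform on one record and fix the others. They force the privacy loss outside $J$ to be finite.

## V. Applications

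### A. Adaptive Composition

Consider an interactive mechanism with finitely many rounds. In each round, an analyst chooses a query $q$ and receives an answer $y$. Given the database $x$ and the earlier transcript $v$, the answer has probability $\pi_{vqy}(x)$. The mechanism is $(\varepsilon,\delta)$-DP if the transcript is $(\varepsilon,\delta)$-DP for every analyst.

A *monitor* sees the database and the history, and may publish further records after each answer. It does not alter the rule for answering. The analyst may base queries on everything published, but has no other access to $X$.

**Theorem 6.** Suppose the records are independent and the interactive mechanism is $(\varepsilon,\delta)$-DP. Let $(\varepsilon',\delta')$ be as in Theorem 3. There is a monitor, depending on the prior and the mechanism, such that for every analyst:

1. Each record is ever published with probability at most $\delta'$.
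2. After each round, every history of positive probability has PML at most $\varepsilon'|I|$ about every group $I$ of unpublished records.

*Proof.* Take $\gamma,\Gamma,\kappa$ from the proof of Theorem 3. On each line, let $\Psi^v_{\mathcal L}=\Phi_{\mathcal L}$ if $v$ is a complete transcript. Otherwise, let
$$\Psi^v_{\mathcal L}(h)=\max_q\sum_y\Psi^{vqy}_{\mathcal L}(h\,\pi_{vqy}). \tag{8}$$

These are regular potentials, by backward induction. Sums and maxima preserve regularity. Inequality (3) is preserved because $\Delta$ is linear in its first argument and $\sum_y\pi_{vqy}=1$.

Unrolling (8) shows that $\Psi^{\emptyset}_{\mathcal L}(1)$ is the largest value of the sum in (7) over the transcripts of a deterministic analyst. It is therefore at most $\kappa\delta'$.

For a history $w$, which includes the publications, let $f_w(x)$ be the product of the probabilities, given $x$, of its answers and publications. Start with $f_\emptyset=1$. After query $q$ and answer $y$, apply Lemma 2 to $f_w\pi_{vqy}$, using the potentials $\Psi^{vqy}$ and the restriction published so far. Here $v=v(w)$ is the transcript contained in $w$. The monitor selects and publishes a restriction as in the proof of Theorem 3.

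The analyst's choices contribute a factor that does not depend on $x$. So the posterior given a history $w$ is proportional to $P_Xf_w$, and (4) gives the second claim.

For the first claim, condition on the analyst's coins. Let $J_r$ be the set published after $r$ rounds. By (8) and (5), the quantity
$$\kappa\,\mathbb P\{i\in J_r\}+\sum_w\Psi_i^{v(w)}(f_w)$$
is nonincreasing in $r$. The sum is over the analyst's $r$-round histories in which $i$ is unpublished. Initially the quantity is at most $\kappa\delta'$, and the sum is always nonnegative. ∎

Combining Theorem 6 with (2) gives advanced composition for PML. For independent records, $k$ adaptively chosen $\varepsilon_0$-DP releases admit per-record failure probability $\beta\in(0,1)$ at level
$$\varepsilon=\tfrac12k\varepsilon_0^2+2\varepsilon_0\sqrt{k\log(2/\beta)},$$
provided $\beta\le2(1-e^{-\varepsilon})$. In Example 1, this level tends to zero with $\beta=2/k$, while the envelope diverges.

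### B. Attacks That Use the Failed Records

Record-wise PML bounds an attack by comparing it with an ideal world in which only the published records are real.

**Corollary 1.** Suppose the records are independent and $(\varepsilon',\delta')$-record-wise PML holds. Let $\tilde X$ agree with $X$ on $J$, with the other records redrawn from the prior. Consider any procedure that sees $(Y,J,X_J)$, adaptively reads at most $m$ records, and returns a nonnegative score. Its expected score on $X$ is at most $e^{\varepsilon'm}$ times its expected score on $\tilde X$.

*Proof.* Condition on $(Y,J,X_J)$ and on the procedure's coins. The score is then a nonnegative combination of indicators of events $\{x_I=a\}$, with $|I|\le m$ and $I\cap J=\emptyset$. Apply property (b) to each event. ∎

The procedure may be a referee who checks an attacker's claims about a group chosen after the release. The comparison has no additive error, even if the attacker exploits the published records.

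### C. Dependent Records

**Corollary 2.** Under an arbitrary prior, Theorems 3 and 6 hold with the PML bound replaced by
$$\mathbb P\{X_I=a\mid y'\}\le\prod_{i\in I}e^{\varepsilon'}\bar p_i(a_i),$$
where $y'$ is the refined outcome or history. In particular, suppose that changing $x_{-i}$ alters each conditional probability $P_{X_i|X_{-i}=x_{-i}}(a)$ by a factor of at most $e^\eta$. Then both theorems hold at PML level $\varepsilon'+\eta$.

*Proof.* Independence was used only to interpret (4). For the second statement, the chain rule gives $P_{X_I}(a)\ge\prod_{i\in I}e^{-\eta}\bar p_i(a_i)$. ∎

## VI. Other Related Works

Closing a privacy definition by adding all of its post-processings is the idea behind the consistent normal form of Lin and Kifer [12]. Improving an entropy bound by giving the adversary a hint is the *spoiling knowledge* of Bennett et al. [13] and Cachin [14]. The formula in Theorem 2 is a smoothing argument of that kind.

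For one pair of databases, Kairouz, Oh and Viswanath [15] realize $\delta$ as the failure probability of a four-outcome mechanism, which depends on the pair. Rounding a pair's privacy loss to a grid is used for accounting in [16]. Theorem 1 rounds the likelihood itself, so that one hint serves all pairs.

The closest guarantees for independent records are those of Rogers et al. [5] and Ghazi et al. [6]. The former bound max-information with an error term $O(n\sqrt{\delta/\varepsilon})$. The latter perturb the likelihood into a multiplicatively Lipschitz function, and obtain perfect generalization with error $O(n\delta)$. The purification method of [17] yields pure DP, but needs $\delta$ to be small in terms of the output space.

Steinke, Nasr and Jagielski [18] use sequential failure indicators to bound the number of correct guesses in an audit. Indicators of this kind are easy to construct for any $\delta$, but they depend on other records and stay hidden in the analysis. Theorem 3 bounds the posterior after both the indicators and the failed records have been revealed.

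Condition (4), and the step of splitting off an overweighted pattern, come from the dense-source decompositions of Göös et al. [19]. Coretti et al. [20] used them to sharpen the presampling method of Unruh [21], which Corollary 1 parallels. Those decompositions bound the number of fixed coordinates by the total entropy deficiency, which can be of order $\varepsilon^2n$ even when $\delta=0$. Lemma 2 instead charges each coordinate separately, and only for its own excess over the permitted level.

## VII. Conclusions and Future Work

For independent records on finite alphabets, approximate DP can be read as a pure PML guarantee for all groups, from which each record is exempted with a small probability. One set of exemptions serves every post-processing, and it can be maintained throughout an adaptive interaction.

The guarantee concerns a refinement of the output, and Example 1 shows that it cannot hold for the output alone. The refinement depends on the prior, and we give no efficient way to compute it.

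One quantitative question remains open. At exactly the level $\varepsilon$, we obtain a failure probability linear in $\delta$ for a single record, but only $2\sqrt\delta$ for all groups at once. We do not know whether a linear bound, independent of $n$ and of the alphabets, holds for groups as well.

## Appendix: Optimality in Theorem 1

Let $\gamma=e^\varepsilon$, and let $X$ be one record in $[k]$, where $k\ge2+\gamma/(\gamma-1)$. The outputs are the ordered pairs $(a,b)$ of distinct symbols. Output $(a,b)$ has weight $\gamma$ under input $a$, weight $1/\gamma$ under input $b$, and weight $1$ under every other input. Divide the weights by their total $N$, which is the same for all inputs.

For inputs $x\ne x'$, only the output $(x,x')$ has likelihood ratio above $\gamma$. The mechanism is therefore $(\varepsilon,\delta)$-DP with $\delta=(\gamma-1)/N$.

A refinement splits the weight vector of each output $(a,b)$ into pieces $g\ge0$. For one piece, define
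$$F(g)=\sum_{x\ne x'}g(x)\,\mathbf 1\{g(x)>\gamma g(x')\}.$$
The sum of $F(g)/N$ over all outputs and pieces equals the sum of the failure probabilities of all $k(k-1)$ ordered pairs of inputs.

Write $A=g(a)$ and $B=g(b)$. For any third symbol $c$, with $C=g(c)$,
$$A-\gamma^2B=(A-\gamma C)+\gamma(C-\gamma B)\le\gamma\big(A\,\mathbf 1\{A>\gamma C\}+C\,\mathbf 1\{C>\gamma B\}\big).$$
There are $k-2$ such symbols, and $(k-2)/\gamma\ge1/(\gamma-1)$. Hence
$$F(g)\ge A\,\mathbf 1\{A>\gamma B\}+\frac{(A-\gamma^2B)_+}{\gamma-1}\ge\frac{\gamma}{\gamma-1}(A-\gamma B).$$
The last step is immediate if $A\le\gamma B$. Otherwise it follows by dropping the positive part.

Over the pieces of one output, $A$ sums to $\gamma$ and $B$ sums to $1/\gamma$. So $F$ sums to at least $\gamma$. There are $k(k-1)$ outputs, so some pair of inputs fails with probability at least $\gamma/N=\delta/(1-e^{-\varepsilon})$. ∎
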